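\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\fp}{\mathrm{fp}}

\begin{document}
\title{On the Approximability of Target Selection in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint choice of $k$ target states and a control policy in a Markov decision process (MDP) with $n$ states and encoding length $N$. The objective is either the average cost per cycle, for communicating MDPs with unit costs, or the expected hitting time from the worst initial state, for arbitrary MDPs. The known guarantees exceed the budget $k$ by a factor that depends on polytope volumes encountered by the algorithm. For each integer $1\le t\le k$, we give deterministic algorithms that run in time $N^{O(t)}$, respect the budget, and approximate either objective within a factor $O(\min\{k/t,\sqrt{n/t}\})$. Under the Exponential Time Hypothesis, the dependence on $k$ and $t$ is optimal: once $t$ exceeds an absolute constant, the ratio $k/t$ requires time $N^{\Omega(t)}$, even if $N^{\delta}$ targets may be used, for some $\delta=\delta(k,t)>0$. In particular, the best polynomial-time ratio as a function of the budget is then $\Theta(k)$ for both objectives.
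\end{abstract}

\section{Introduction}
\label{sec:intro}
A controlled stochastic system must often reach a designated set of states quickly, or return to it frequently. A vehicle has to visit charging stations, and a mobile sensor has to pass points where it can upload data. When the designated set is known, the best control policy is obtained from a linear program. When the designer must also place the targets, the two decisions are coupled, since a placement is good only if some policy can exploit it.

Clark, Alomair, Bushnell, and Poovendran \cite{clark} formulated this joint problem for Markov decision processes (MDPs). For the average cost per cycle (ACPC), they associate with a cost level $\lambda$ and a set $S$ a polytope whose volume $r_\lambda(S)$ is supermodular in $S$, and they drive this volume to zero greedily. Their optimality bound \cite[Theorem 3]{clark} states that, if $k$ states suffice for this purpose, then the returned set $\hat S$ satisfies
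\begin{equation}
\label{eq:old}
\frac{|\hat S|}{k}\le 1+\log\frac{r_\lambda(\emptyset)}{\min_v r_\lambda(\hat S\setminus\{v\})}.
\end{equation}
A bound of the same form is given for the optimal hitting time \cite[Sec.~IV-D]{clark}. The right-hand side of (\ref{eq:old}) is known only after the algorithm has run, and it comes with no estimate in terms of $k$ or the number of states. This leaves open what can be promised in advance, and whether anything can be promised with only $k$ targets.

This paper answers both questions. Let $n$ be the number of states and $N$ the encoding length of the MDP. For integers $1\le t\le k\le n$, put
\begin{equation}
\label{eq:r}
r=\min\{k/t,\ \sqrt{n/t}\}.
\end{equation}
Our results are the following.
\begin{itemize}
\item For communicating MDPs with unit costs, we find in time $N^{O(t)}$ at most $k$ states whose ACPC is within a factor $r$ of the optimum (Theorem \ref{thm:acpc}). The algorithm is elementary. We also obtain a bound of the form (\ref{eq:old}) whose right-hand side is the number of states that offer a choice of action (Proposition \ref{prop:exact}).

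\item For every MDP, we find in time $N^{O(t)}$ at most $k$ states whose optimal hitting time, from the worst initial state, is within a factor $O(r)$ of the optimum (Theorem \ref{thm:hit}). With $t=1$, this is a polynomial-time $O(\min\{k,\sqrt n\})$-approximation. The ratio does not depend on the transition probabilities, although the hitting times may be exponentially large.

\item Under the Exponential Time Hypothesis (ETH), for $t$ above an absolute constant, the ratio $k/t$ requires time $N^{\Omega(t)}$ for both objectives (Theorem \ref{thm:hard}). This remains true if $N^\delta$ targets are allowed, where $\delta>0$ depends on $k$ and $t$.
\end{itemize}
Theorems \ref{thm:acpc} and \ref{thm:hit} keep the budget and relax the cost, whereas (\ref{eq:old}) keeps the cost and relaxes the budget. On a particular instance the two kinds of bound need not be comparable. The third result shows that the change is necessary for a worst-case guarantee in terms of $k$. Under ETH, no polynomial-time algorithm that keeps the cost has a size ratio bounded by a function of $k$, or by $N^{o(1)}$.

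Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} fixes notation and states the results that we quote. The algorithms are in Section \ref{sec:alg} and the lower bound is in Section \ref{sec:hard}. Section \ref{sec:conclusion} lists the questions that remain.

\section{Related Work}
\label{sec:related}
For a walk with fixed transition probabilities, the hitting time is supermodular in the target set. Greedy selection therefore recovers a constant fraction of the largest possible decrease in hitting time \cite{clark,mavro,xia}. Adding edges in order to shorten hitting times was studied in \cite{adriaens}. For MDPs, the ACPC of a given target set was analyzed in \cite{ding}. The bounds of \cite{clark} are the only earlier guarantees known to us for selecting the set under our two objectives in general MDPs.

With deterministic transitions, minimizing the worst-case hitting time is an instance of asymmetric $k$-center. That problem has $O(\log^*n)$ and $O(\log^*k)$ approximations \cite{pv,archer} and a matching hardness result \cite{chuzhoy}. Our lower bound shows that random transitions raise the ratio to $\Theta(k)$. The traps of Section \ref{subsec:traps} are a stochastic counterpart of the center-capturing vertices of Panigrahy and Vishwanathan \cite{pv}. Lemma \ref{lem:round} is a derandomized form of an idea of Avena and Gaudilli\`ere \cite{avena}, who computed the expected number and the mean hitting time of the roots of a random spanning forest.

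The reciprocal of the ACPC is a maximum of additive set functions. The two estimates behind Theorem \ref{thm:acpc} are folklore for such functions. Lower bounds for maximizing them are known in the value-oracle model \cite{singer}, but those bounds do not apply to an explicitly given MDP.

Our reduction uses several ideas from parameterized complexity. Checking a tuple of labels through short random sketches is taken from \cite{klm}; see also \cite{gr}. Treating linear constraints separately from coordinatewise ones follows \cite{glrsw}. Algebraic geometry codes were used to remove a logarithmic loss in \cite{rubinstein}, and we use the embeddings of \cite{ccxy} for the same purpose. For binary constraint satisfaction on $k$ variables, a gap of $k^{1-o(1)}$ was proved in \cite{dm}.

\section{Background and Preliminaries}
\label{sec:prelim}
We first define the two objectives and then state the tools needed for the lower bound.

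\subsection{Markov Decision Processes and Hitting Times}
An MDP $\mathcal M=(V,\{A_i:i\in V\},P)$ has $n=|V|$ states, finite nonempty action sets $A_i$, and rational transition probabilities $P(i,a,j)$, all listed explicitly. Its trajectory is $X_0,X_1,\ldots$. Policies may use memory and randomization. The MDP is \emph{communicating} if every state can be reached from every other state, with positive probability, under some policy.

\begin{definition}
For $S\subseteq V$, let $T_S=\min\{j\ge0:X_j\in S\}$ and
\[
H(v,S)=\inf_\mu\E_v^\mu T_S,\qquad H(S)=\max_{v\in V}H(v,S),
\]
where $\mu$ ranges over policies. Put $H_k^*=\min_{|S|\le k}H(S)$.
\end{definition}

We use standard facts about discounted and stochastic shortest path problems \cite{puterman,bt}. Their optimal values, when finite, are attained from all initial states by one stationary deterministic policy, and both the values and the policy can be computed in polynomial time by linear programming. In particular, $H(S)$ is computable in polynomial time, and it is either infinite or at most $2^{N^{O(1)}}$.

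\subsection{Average Cost Per Cycle}
As in \cite{clark}, every step has cost one. Let $C_T$ be one plus the number of visits to $S$ up to time $T$. The ACPC of a policy is $\limsup_{T\to\infty}\E(T/C_T)$. We write $J(S)$ for its minimum over policies, and $J_k^*=\min_{|S|\le k}J(S)$.

Let $\mathcal X$ be the polytope of probability vectors $x$ on state-action pairs that satisfy
\begin{equation}
\label{eq:flow}
\sum_{a\in A_j}x(j,a)=\sum_{i\in V}\sum_{a\in A_i}x(i,a)P(i,a,j)\quad\forall j\in V.
\end{equation}
Each vertex of $\mathcal X$ is the stationary law of a recurrent class of a stationary deterministic policy \cite{puterman}. Define $x(S)=\sum_{i\in S}\sum_a x(i,a)$ and $\rho(S)=\max_{x\in\mathcal X}x(S)$. The next lemma records the standard link between these quantities.

\begin{lemma}
\label{lem:freq}
If $\mathcal M$ is communicating and $S\neq\emptyset$, then $J(S)=1/\rho(S)$ from every initial state.
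\end{lemma}

\begin{IEEEproof}
Under any policy, all limit points of the expected state-action frequencies lie in $\mathcal X$. Hence $\limsup\E C_T/T\le\rho(S)$, and Jensen's inequality gives $J(S)\ge1/\rho(S)$. Conversely, take a vertex of $\mathcal X$ attaining $\rho(S)>0$, and steer all other states into its recurrent class. Then $C_T/T\to\rho(S)$ almost surely, and $\Pr(C_T/T<\rho(S)/2)$ is exponentially small in $T$. Since $T/C_T\le T$, we obtain $\E(T/C_T)\to1/\rho(S)$.
\end{IEEEproof}

\subsection{Complexity Assumption and Embeddings}
The \emph{size} $\ell$ of a 3-CNF formula is its number of variables plus twice its number of clauses. By the sparsification lemma \cite{ipz}, ETH implies that there is $\eta>0$ such that no deterministic algorithm decides satisfiability in time $O(2^{\eta\ell})$.

We write $x\circ y$ for the coordinatewise product of two vectors. The following result provides reverse multiplication friendly embeddings of constant rate.

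\begin{lemma}[\cite{ccxy}]
\label{lem:rmfe}
There is a constant $c_1$ such that, for infinitely many $s$, there exist $s'\le c_1s$ and $\F_2$-linear maps $\phi:\F_2^s\to\F_{2^{s'}}$ and $\psi:\F_{2^{s'}}\to\F_2^s$ with
\[
\psi(\phi(x)\phi(y))=x\circ y\qquad\forall x,y\in\F_2^s.
\]
\end{lemma}

Taking $y=\one$ shows that $\phi$ is injective, so $s'\ge s$.

\section{Selecting Targets Within the Budget}
\label{sec:alg}
Throughout this section, $1\le t\le k\le n$ and $r\ge1$ is given by (\ref{eq:r}). We treat the ACPC first. The hitting time requires more work and occupies the remaining three subsections.

\subsection{Approximating the Average Cost Per Cycle}

\begin{theorem}
\label{thm:acpc}
For a communicating MDP with unit costs, a set $S$ with $|S|\le k$ and $J(S)\le rJ_k^*$ can be computed deterministically in time $N^{O(t)}$.
\end{theorem}

\begin{IEEEproof}
The candidates are all sets of $t$ states, together with the set of the $k$ heaviest states of an arbitrary point of $\mathcal X$. Return the candidate with the largest $\rho$.

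Let $S^*$ be optimal with $|S^*|=k$, and let $x^*(S^*)=\rho(S^*)$. The $t$ states of $S^*$ that are heaviest under $x^*$ have mass at least $(t/k)\rho(S^*)$. The last candidate has $\rho\ge k/n\ge(k/n)\rho(S^*)$. By Lemma \ref{lem:freq}, the ratio is at most $\min\{k/t,n/k\}\le r$.
\end{IEEEproof}

If the budget may be exceeded, the optimal cost can be matched with an explicit size ratio. This is the case $b=m$ of the next statement.

\begin{proposition}
\label{prop:exact}
Consider a communicating MDP with unit costs in which at most $m$ states have more than one action, where $1\le m\le n$. For each integer $1\le b\le m$, a set $S$ with $|S|\le bk$ and $J(S)\le(m/b)J_k^*$ can be computed in polynomial time.
\end{proposition}

\begin{IEEEproof}
Let $C$ be a set of $m$ states containing all states with a choice, and let $P_0$ be the transition matrix restricted to $V\setminus C$. Every state can reach $C$, so $I-P_0$ is invertible. For $i\in C$ and $a\in A_i$, define a row vector $\nu_{i,a}\ge0$ that equals the indicator of $i$ on $C$ and equals $P(i,a,\cdot)|_{V\setminus C}\,(I-P_0)^{-1}$ on $V\setminus C$. Solving (\ref{eq:flow}) on $V\setminus C$ gives
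\[
x(S)=\sum_{i\in C}\sum_{a\in A_i}x(i,a)\,\nu_{i,a}(S)\quad\forall x\in\mathcal X,\ S\subseteq V.
\]
Let $S_{i,a}$ index the $k$ largest entries of $\nu_{i,a}$. Compute a vertex $x$ of $\mathcal X$ that maximizes $\sum_{i\in C,a}x(i,a)\nu_{i,a}(S_{i,a})$. This maximum is at least $1/J_k^*$. A vertex uses at most one action per state, so the sum has at most $m$ nonzero terms. Let $S$ be the union of the sets $S_{i,a}$ of the $b$ largest terms. Then $x(S)\ge(b/m)/J_k^*$.
\end{IEEEproof}

\subsection{Traps}
\label{subsec:traps}
The argument for Theorem \ref{thm:acpc} does not extend to hitting times, because a proper subset of an optimal set may have infinite hitting time. Instead, we first select states that can be charged to distinct optimal targets. We then show that the rest of the MDP is easy to serve.

In this subsection and the next, $h\ge1$ is an estimate of $H_k^*$. Put
\[
\bar r=\lceil r\rceil,\qquad\tau=1024\,\bar rh,\qquad\gamma=1-1/\tau .
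\]
Define the discounted hitting probability and the neighborhood of a set $F$ by
\[
p(v,F)=\max_\mu\E_v^\mu\gamma^{T_F},\quad G(F)=\{v:p(v,F)\ge\tfrac1{16}\},
\]
where $\gamma^\infty=0$. We abbreviate $p(u,\{v\})$ to $p(u,v)$. Note that $F\subseteq G(F)$ and that $1-\gamma^j\le j/\tau$ for integers $j\ge0$. For any policy and any finite stopping time $\sigma$, switching to an optimal policy at time $\sigma$ shows that
\begin{equation}
\label{eq:super}
p(v,F)\ge\E_v\left[\gamma^\sigma p(X_\sigma,F)\right].
\end{equation}
Our first lemma allows us to aim at $G(F)$ in place of $F$.

\begin{lemma}
\label{lem:near}
For all $F,U\subseteq V$,
\[
H(F\cup U)\le16\left(H(G(F)\cup U)+\tau\right).
\]
\end{lemma}

\begin{IEEEproof}
Assume that the right-hand side is finite, and repeat the following trial. Move optimally to $G(F)\cup U$. If the state $v$ reached is not in $U$, follow a policy attaining $p(v,F)$ for an independent number $L$ of steps, where $\Pr(L\ge j)=\gamma^j$. This part has mean length less than $\tau$ and visits $F$ with probability $\E\gamma^{T_F}\ge1/16$. Given the past, each trial therefore has mean length at most $H(G(F)\cup U)+\tau$ and visits $F\cup U$ with probability at least $1/16$.
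\end{IEEEproof}

A trap is a state from which the controller cannot quickly reach a position where returning is difficult.

\begin{definition}
The \emph{retention} of a state $v$ is
\begin{equation}
\label{eq:ret}
\ret(v)=\min_{\mu,\sigma}\E_v^\mu\left[p(X_\sigma,v)+\frac{\sigma}{4h}\right],
\end{equation}
where $\sigma$ ranges over stopping times of finite mean. The state $v$ is a \emph{trap} if $\ret(v)\ge3/4$.
\end{definition}

Problem (\ref{eq:ret}) is a stochastic shortest path problem with step cost $1/(4h)$ and a stopping action of cost $p(\cdot,v)$. Its value and an optimal stationary rule are thus computable in polynomial time. The following lemma is the charging step.

\begin{lemma}
\label{lem:capture}
Let $O\subseteq V$ satisfy $H(O)\le h$, and let $v\notin G(F)$ be a trap. Then some $o\in O$ satisfies $p(o,F)<1/4\le p(o,v)$.
\end{lemma}

\begin{IEEEproof}
Move optimally from $v$ to $O$, and put $\sigma=T_O$ and $Y=X_\sigma$. Since $\E\sigma\le h$ and $v$ is a trap, $\E\,p(Y,v)\ge1/2$. The event $\mathcal E=\{p(Y,v)\ge1/4\}$ therefore satisfies $1/2\le\Pr(\mathcal E)+(1-\Pr(\mathcal E))/4$, that is, $\Pr(\mathcal E)\ge1/3$. If the lemma were false, we would have $p(Y,F)\ge1/4$ on $\mathcal E$. Then (\ref{eq:super}) would give
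\[
p(v,F)\ge\frac14\E[\gamma^\sigma\one_{\mathcal E}]\ge\frac14\left(\frac13-\frac h\tau\right)\ge\frac1{16},
\]
contradicting $v\notin G(F)$.
\end{IEEEproof}

\subsection{Completing the Target Set}
Once every trap lies in $G(F)$, the controller can keep the walk outside $G(F)$ from revisiting states. We show that such a walk is intercepted quickly by a sparse set.

The next two lemmas concern an uncontrolled chain with a rational substochastic matrix $Q$ on a finite set $Z\ne\emptyset$. The mass missing from a row is the probability of being killed in that step. For $U\subseteq Z$, let $e_U(z)$ be the expected number of steps from $z$ until the chain is in $U$ or is killed. For rational $q>0$, call $Q$ \emph{$q$-dispersive} if all diagonal entries of
\begin{equation}
\label{eq:resolvent}
((1+q)I-Q)^{-1}=\sum_{j\ge0}\frac{Q^j}{(1+q)^{j+1}}
\end{equation}
are at most $8$. The series shows that this property is preserved when $q$ is increased or $Q$ is replaced by a principal submatrix.

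\begin{lemma}
\label{lem:round}
If $Q$ is $q$-dispersive, a set $U\subseteq Z$ with $|U|\le16q|Z|$ and $\sum_{z}e_U(z)\le2|Z|/q$ can be computed in polynomial time.
\end{lemma}

\begin{IEEEproof}
We maintain a set $U$ of accepted states and a disjoint set $D$ of undecided states. Initially $U=\emptyset$ and $D=Z$. On the index set $Z\setminus U$, let $K$ be the diagonal matrix with entries $q$ on $D$ and $0$ elsewhere. We keep $I+K-Q$ invertible on this index set, write $\Gamma$ for its inverse, and track the potential
\[
\Phi=\frac{|U|+q\sum_{z\in D}\Gamma(z,z)}{8q|Z|}+\frac{q}{|Z|}\one^T\Gamma\one .
\]
The substochastic matrix $Q_K=(I+K)^{-1}Q$ does not have the eigenvalue $1$. By the Perron--Frobenius theorem, its spectral radius is below $1$. Hence $\Gamma=\sum_jQ_K^j(I+K)^{-1}$ is nonnegative with a positive diagonal. From $(I+K-Q)\one\ge K\one$ we obtain $\Gamma K\one\le\one$. Initially this says $\Gamma\one\le\one/q$, so each of the two terms of $\Phi$ is initially at most $1$.

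Take $u\in D$ and put $\theta=q\Gamma(u,u)$, so that $0<\theta\le1$. Accepting $u$ moves it from $D$ to $U$. By the formula for the inverse of a principal submatrix, the new inverse exists and, padded with zeros at $u$, equals
\[
\Gamma'=\Gamma-\frac{\Gamma(\cdot,u)\Gamma(u,\cdot)}{\Gamma(u,u)}.
\]
If $\theta<1$, we may instead reject $u$, which only removes it from $D$. By the Sherman--Morrison formula, the new inverse exists and equals
\[
\Gamma''=\Gamma+\frac{q\,\Gamma(\cdot,u)\Gamma(u,\cdot)}{1-\theta}.
\]
We have $\theta\Gamma'+(1-\theta)\Gamma''=\Gamma$. Moreover, the term $q\Gamma(u,u)=\theta$ in $\Phi$ is replaced by $1$ on acceptance and by $0$ on rejection. The new potentials thus satisfy $\theta\Phi'+(1-\theta)\Phi''=\Phi$, and we choose the smaller one. If $\theta=1$, we accept $u$, and $\Phi'\le\Phi$ because $\Gamma'\le\Gamma$.

After $|Z|$ decisions, $D=\emptyset$, $\Phi\le2$, and $\Gamma\one=e_U$ on $Z\setminus U$. Both bounds follow. Each $\Gamma$ is the inverse of a matrix formed directly from $Q$ and $q$, so all numbers have polynomial length.
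\end{IEEEproof}

We now pass from the average initial state to the worst one, at the price of constant factors only.

\begin{lemma}
\label{lem:worst}
If $Q$ is $q$-dispersive, a set $U\subseteq Z$ with $|U|\le32q|Z|$ and $\max_ze_U(z)\le16/q$ can be computed in polynomial time.
\end{lemma}

\begin{IEEEproof}
Put $Z_0=Z$ and $q_i=2^iq$. While $Z_i\ne\emptyset$, apply Lemma \ref{lem:round} with parameter $q_i$ to the restriction of $Q$ to $Z_i$, obtaining a set $U_i$. Let $e_i(z)$ be the expected number of steps from $z\in Z_i$ until the chain is in $U_i$, leaves $Z_i$, or is killed. Then $\sum_{z\in Z_i}e_i(z)\le2|Z_i|/q_i$. Consequently,
\[
Z_{i+1}=\{z\in Z_i:e_i(z)>8/q_i\}
\]
has at most $|Z_i|/4$ elements. The procedure ends after $O(1+\log|Z|)$ rounds, and $U=\bigcup_iU_i$ satisfies
\[
|U|\le\sum_{i\ge0}16\cdot2^iq\cdot4^{-i}|Z|=32q|Z|.
\]
For $z\in Z_i\setminus Z_{i+1}$, the strong Markov property gives
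\[
e_U(z)\le8/q_i+\max_{y\in Z\setminus Z_i}e_U(y),
\]
where an empty maximum is $0$. By induction on $i$, we get $e_U(z)\le\sum_{j\le i}8/q_j\le16/q$.
\end{IEEEproof}

The following proposition transfers Lemma \ref{lem:worst} to the MDP. It thins any good target set by a factor $\bar r$ outside $G(F)$.

\begin{proposition}
\label{prop:thin}
Suppose that $G=G(F)$ contains every trap, and let $W\subseteq V$ satisfy $H(W)\le h$. Given $W$, one can compute in polynomial time a set $U$ with
\[
|U|\le|W\setminus G|/\bar r,\qquad H(G\cup U)\le h+2\tau .
\]
\end{proposition}

\begin{IEEEproof}
Let $Z=W\setminus G$. If $Z=\emptyset$, take $U=\emptyset$. Otherwise, define a \emph{move} from $z\in Z$ as follows. First run the rule attaining $\ret(z)$ until its stopping time $\sigma$. Then go optimally from $X_\sigma$ to $W$. Since $z$ is not a trap,
\begin{equation}
\label{eq:escape}
\E\sigma\le3h,\qquad\E\,p(X_\sigma,z)\le3/4 .
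\end{equation}
A move therefore has mean duration at most $4h$. The endpoints of successive moves form a chain $Q$ on $Z$, which we regard as killed when a move ends in $W\cap G$. After that, the MDP is controlled arbitrarily.

We claim that $Q$ is $q$-dispersive for $q=1/(32\bar r)$. Start at $z\in Z$, and let $L$ be independent of the trajectory with $\Pr(L\ge j)=(1+q)^{-j}$, so that $\E L=1/q$. Let $\mathcal E$ be the event that one of the first $L$ moves ends at $z$. On $\mathcal E$, let $T$ be the MDP time at which the first such move ends. Then $X_T=z$, and $T$ is at least the time $\sigma$ of the first move. Conditioning on the history up to $\sigma$ and using the definition of $p$ and (\ref{eq:escape}), we get
\[
\E[\gamma^T\one_{\mathcal E}]\le\E\,p(X_\sigma,z)\le3/4 .
\]
Also, $T\one_{\mathcal E}$ is at most the total duration of the first $L$ moves, so
\[
\E[(1-\gamma^T)\one_{\mathcal E}]\le\frac{\E[T\one_{\mathcal E}]}{\tau}\le\frac{4h}{q\tau}=\frac18 .
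\]
Thus $\Pr(\mathcal E)\le7/8$. By the renewal identity,
\[
\sum_{j\ge0}\frac{Q^j(z,z)}{(1+q)^j}=\frac1{1-\Pr(\mathcal E)}\le8,
\]
and the claim follows from (\ref{eq:resolvent}).

Lemma \ref{lem:worst} now gives $U$ with $|U|\le32q|Z|=|Z|/\bar r$. From any state, go optimally to $W$, and then make moves until the current endpoint lies in $G\cup U$. The expected number of moves is at most $16/q$. The expected total time is therefore at most $h+4h\cdot16/q=h+2\tau$. Finally, $Q$ is computed from the two stationary rules by solving linear systems.
\end{IEEEproof}

\subsection{Approximating the Optimal Hitting Time}
Algorithm \ref{alg:hit} combines the two stages. It uses Proposition \ref{prop:thin} directly with $W=V$. The analysis also applies the proposition to the unknown optimal set, and the enumeration in Line \ref{line:enum} finds the resulting completion.

\begin{algorithm}[t]
\caption{Selecting at most $k$ states with small worst-case hitting time.}
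\label{alg:hit}
\begin{algorithmic}[1]
\Procedure{Select\_Targets}{$\mathcal M$, $k$, $t$}
\State \textbf{if} $k=n$ \textbf{then return} $V$
\For{$h=1,2,4,\ldots,2^{N^{O(1)}}$}
\State Compute the traps for this $h$; $F\gets\emptyset$
\While{$|F|<k$ and some trap $v\notin G(F)$}
\State $F\gets F\cup\{v\}$
\EndWhile
\State List $F\cup U$ for all $|U|\le\min\{t,k-|F|\}$ \label{line:enum}
\If{$G(F)$ contains every trap}
\State Get $U$ from Proposition \ref{prop:thin}, $W=V$
\State List $F\cup U$ if $|F\cup U|\le k$ \label{line:thin}
\EndIf
\EndFor
\State \Return a listed set with the smallest $H$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:hit}
For every MDP, Algorithm \ref{alg:hit} runs in time $N^{O(t)}$ and returns a set $S$ with $|S|\le k$ and
\[
H(S)\le2^{18}\min\{k/t,\sqrt{n/t}\}\,H_k^* .
\]
\end{theorem}

\begin{IEEEproof}
There are polynomially many values of $h$, each of polynomial length. Each produces $n^{O(t)}$ sets of size at most $k$, and all other steps take polynomial time.

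For the ratio, we may assume $k<n$ and $H_k^*<\infty$, so that $H_k^*\ge1$. Let $O$ be an optimal set, and consider the iteration with $H_k^*\le h<2H_k^*$. Put
\[
O_F=\{o\in O:p(o,F)<1/4\}.
\]
The function $p(o,\cdot)$ is nondecreasing. By Lemma \ref{lem:capture}, each pass through the while loop removes at least one element from $O_F$. Hence $|F|+|O_F|\le k$ throughout.

At the end of the loop, $G=G(F)$ contains every trap. This is clear if $|F|<k$. If $|F|=k$, then $O_F=\emptyset$, and it follows from Lemma \ref{lem:capture}. Let $b=k-|F|$ be the remaining budget. Since $O\setminus G\subseteq O_F$, we have $|O\setminus G|\le b$. We show that some listed set $F\cup U$ satisfies $H(G\cup U)\le h+2\tau$.

\emph{Case 1: $b\le t$.} Line \ref{line:enum} includes $U=O\setminus G$, for which $H(G\cup U)\le H(O)\le h$.

\emph{Case 2: $t<b\le\bar rt$.} Proposition \ref{prop:thin} with $W=O$ gives a suitable $U$ with $|U|\le b/\bar r\le t$. Line \ref{line:enum} includes it.

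\emph{Case 3: $b>\bar rt$.} Then $r<k/t$, so $r=\sqrt{n/t}$. Proposition \ref{prop:thin} with $W=V$ gives $|U|\le n/\bar r\le rt<b$. Line \ref{line:thin} includes it.

In all cases, Lemma \ref{lem:near} yields
\[
H(F\cup U)\le16(h+3\tau)\le49\cdot1024\,\bar rh\le2^{18}rH_k^*,
\]
where we used $\bar r\le2r$ and $h<2H_k^*$.
\end{IEEEproof}

We have made no attempt to optimize the constant.

\section{Optimality of the Dependence on the Budget}
\label{sec:hard}
We now prove that the ratio $k/t$ cannot be obtained substantially faster. A single construction covers both objectives.

\begin{theorem}
\label{thm:hard}
Assume ETH. There are constants $c_0>0$ and $t_0$ such that, for all fixed integers $k\ge t\ge t_0$, there is $\delta=\delta(k,t)>0$ with the following property. No deterministic algorithm with running time $O(N^{c_0t})$ distinguishes, for all sufficiently large communicating MDPs, between these two cases:
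\begin{itemize}
\item[(Y)] Some set $S$ of $k$ states has $J(S)\le3$ and $H(S)\le3$.
\item[(N)] Every set $S$ of at most $N^\delta$ states has $J(S)\ge6k/t$ and $H(S)\ge6k/t$.
\end{itemize}
\end{theorem}

The proof has two steps. We first encode a formula by $k$ short labels, so that any $2D$ of them already witness satisfiability, where $D$ is of order $t$. We then build an MDP in which the controller must commit to sketches of all $k$ labels before it learns which label it may visit. In what follows, $k$ and $D$ are fixed and $\ell\to\infty$. Terms written $O(1)$ may depend on $k$ and $D$.

\subsection{Encoding a Formula by Labels}
The essential point of the next lemma is that the leading term of the label length does not depend on $k$.

\begin{lemma}
\label{lem:code}
Fix integers $D\ge1$ and $k\ge2D$. Given a 3-CNF formula of size $\ell$, one can in polynomial time either certify that it is unsatisfiable or construct an integer $d\le3c_1\ell/D+O(1)$, a nonempty affine subspace $\mathcal C\subseteq(\F_2^d)^k$, and a polynomial-time membership test for a set $\Lambda\subseteq\F_2^d$, such that:
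\begin{itemize}
\item[(i)] If the formula is satisfiable, then $\mathcal C\cap\Lambda^k\ne\emptyset$.
\item[(ii)] Otherwise, every word of $\mathcal C$ has fewer than $2D$ of its $k$ coordinates in $\Lambda$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Introduce vectors $x,y,z\in\F_2^\ell$ with one coordinate per variable and two per clause. The variable coordinates of $x$ hold a truth assignment, so each literal is an affine function of $x$. For a clause with literals $l_1,l_2,l_3$ and coordinates $i,i'$, impose
\begin{gather*}
x_i=1+l_1,\qquad y_i=1+l_2,\\
x_{i'}=z_i,\qquad y_{i'}=1+l_3,\qquad z_{i'}=0 .
\end{gather*}
The formula is satisfiable if and only if this affine system has a solution with $z=x\circ y$.

Fix $s,s',\phi,\psi$ from Lemma \ref{lem:rmfe} with $2^s\ge k$. These objects have constant size. Let $\mathbb L=\F_{2^{s'}}$, and fix distinct $\alpha_1,\ldots,\alpha_k\in\mathbb L$. Put $M=\lceil\ell/(Ds)\rceil$. Pad $x,y,z$ with zeros and cut them into blocks $x_{ic},y_{ic},z_{ic}\in\F_2^s$, where $1\le i\le D$ and $1\le c\le M$.

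For each $c$, introduce unknown polynomials $f_c,g_c,w_c$ over $\mathbb L$, of degrees at most $D-1$, $D-1$, and $2D-2$, respectively. For $1\le i\le D$, add the equations
\begin{gather*}
f_c(\alpha_i)=\phi(x_{ic}),\qquad g_c(\alpha_i)=\phi(y_{ic}),\\
\psi(w_c(\alpha_i))=z_{ic}.
\end{gather*}
The whole system is affine over $\F_2$. Map each solution to the word whose $j$-th coordinate is
\[
\big(f_c(\alpha_j),\,g_c(\alpha_j),\,w_c(\alpha_j)\big)_{c\le M}\in\mathbb L^{3M}\cong\F_2^d ,
\]
where $d=3s'M\le3c_1\ell/D+3s'$. Let $\mathcal C$ be the image of this linear map, computed by Gaussian elimination. Let $\Lambda$ consist of the elements of $\mathbb L^{3M}$ in which, for every $c$, the third entry is the product of the first two.

If the formula is satisfiable, take a solution with $z=x\circ y$, obtain $f_c$ and $g_c$ by interpolation, and set $w_c=f_cg_c$. Lemma \ref{lem:rmfe} shows that all equations hold, which proves (i). In particular, an empty $\mathcal C$ certifies unsatisfiability.

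Suppose that a word of $\mathcal C$ has $2D$ coordinates in $\Lambda$, and take a solution that maps to it. Each $f_cg_c-w_c$ has degree at most $2D-2$ and has $2D$ roots, so it is zero. Therefore $z_{ic}=\psi(\phi(x_{ic})\phi(y_{ic}))=x_{ic}\circ y_{ic}$ for all $i$ and $c$, and the formula is satisfiable. This proves (ii).
\end{IEEEproof}

\subsection{Construction of the MDP}
Let $I$ range over the subsets of $\{1,\ldots,k\}$ of size $2D$. The projection of $\mathcal C$ onto the coordinates in $I$ is an affine subspace. We can therefore compute linear maps $B_{I,j}:\F_2^d\to\F_2^{2Dd}$ and a vector $b_I$ such that $(a_j)_{j\in I}$ extends to a word of $\mathcal C$ if and only if
\begin{equation}
\label{eq:check}
\sum_{j\in I}B_{I,j}a_j=b_I .
\end{equation}
Let $\omega=2D\binom{k}{2D}$ be the number of pairs $(I,j)$ with $j\in I$. Put $u=\lfloor\ell/(D\omega)\rfloor$ and $\mathbb K=\F_{2^u}$. After padding, a vector $y\in\F_2^{2Dd}$ consists of $\kappa=\lceil2Dd/u\rceil=O(1)$ blocks $y_0,\ldots,y_{\kappa-1}\in\mathbb K$. Its fingerprint at $\beta\in\mathbb K$ is
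\[
\fp_\beta(y)=\sum_{i<\kappa}y_i\beta^i .
\]
This map is $\F_2$-linear in $y$. If $y\ne0$, it vanishes for fewer than $\kappa$ values of $\beta$.

The MDP has three kinds of states. Below, a \emph{reset} is a transition to a uniformly random seed.
\begin{itemize}
\item \emph{Seeds} $\beta\in\mathbb K$. An action is a table $\Xi=(\Xi_{I,j})\in\mathbb K^\omega$ satisfying
\begin{equation}
\label{eq:table}
\sum_{j\in I}\Xi_{I,j}=\fp_\beta(b_I)\qquad\forall I .
\end{equation}
Such tables exist because these equations involve disjoint entries. The action leads to the query $(\beta,j,(\Xi_{I,j})_{I\ni j})$, with $j$ uniform in $\{1,\ldots,k\}$.

\item \emph{Queries} $(\beta,j,\xi)$, where $\xi=(\xi_I)_{I\ni j}$ has entries in $\mathbb K$. The controller may reset. It may instead move to any label $(j,a)$ that \emph{matches} the query, meaning that $\fp_\beta(B_{I,j}a)=\xi_I$ for all $I\ni j$.

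\item \emph{Labels} $(j,a)$, where $1\le j\le k$ and $a\in\Lambda$. The only action is a reset.
\end{itemize}
We discard the states that cannot be reached from a seed. Every state can reach every seed, so the resulting MDP is communicating.

There are at most $2^u+k2^{u+u\omega}+k2^d$ states and at most $2^{u\omega}+2^d+1$ actions per state, and $u\omega\le\ell/D$. Hence there is an absolute constant $c_2$ such that, for large $\ell$, the MDP can be written down in time $2^{c_2\ell/D}$, and
\begin{equation}
\label{eq:size}
2^u\le N\le2^{c_2\ell/D}.
\end{equation}
The next two lemmas establish the gap.

\begin{lemma}
\label{lem:yes}
If the formula is satisfiable, then some set $S$ of $k$ states has $J(S)\le3$ and $H(S)\le3$.
\end{lemma}

\begin{IEEEproof}
Take $(a_1,\ldots,a_k)\in\mathcal C\cap\Lambda^k$ and $S=\{(j,a_j):j\le k\}$. At the seed $\beta$, play the table $\Xi_{I,j}=\fp_\beta(B_{I,j}a_j)$. It satisfies (\ref{eq:table}) by (\ref{eq:check}) and linearity. Whichever $j$ is drawn, the label $(j,a_j)$ matches the resulting query, and we move to it. At all other states we reset. This policy reaches $S$ within three steps from any state and then returns to $S$ at every third step.
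\end{IEEEproof}

\begin{lemma}
\label{lem:no}
If the formula is unsatisfiable and $\ell$ is large, then every set $S$ with $|S|\le2^{u/(4D)}$ has $J(S)\ge k/D$ and $H(S)\ge k/D-2$.
\end{lemma}

\begin{IEEEproof}
Call a seed $\beta$ \emph{bad} if $S$ contains $\beta$ or a query with first entry $\beta$, or if there are a set $I$ and labels $(j,a_j)\in S$, $j\in I$, such that
\begin{equation}
\label{eq:bad}
\fp_\beta\Big(\sum_{j\in I}B_{I,j}a_j-b_I\Big)=0 .
\end{equation}
By (\ref{eq:check}) and Lemma \ref{lem:code}(ii), the vector inside (\ref{eq:bad}) is nonzero. The number of bad seeds is thus at most $|S|+\kappa|S|^{2D}\le(\kappa+1)2^{u/2}$. For large $\ell$, this is at most a fraction $1/(3k)$ of all seeds.

Fix a seed that is not bad and any table available there. Fewer than $2D$ values of $j$ lead to a query matched by a label in $S$. Otherwise, $2D$ such values would form a set $I$ for which (\ref{eq:table}) implies (\ref{eq:bad}).

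Now fix any policy, and cut the trajectory into \emph{rounds}, each beginning at a seed. A round contains two or three states. Its seed, when produced by a reset, is uniform and independent of the past. Given the past, the expected number of visits to $S$ in such a round is therefore at most
\[
\frac{2D-1}{k}+3\cdot\frac1{3k}=\frac{2D}{k}.
\]
Apart from an initial segment of at most three states, the first $T$ steps lie within the first $\lceil T/2\rceil$ of these rounds. Hence $\E C_T\le DT/k+O(1)$, and Jensen's inequality gives $J(S)\ge k/D$.

For the hitting time, start from a uniform seed. Given the past, each round meets $S$ with probability at most $2D/k$. The expected number of rounds completed before the first one that meets $S$ is thus at least $\sum_{i\ge1}(1-2D/k)^i=k/(2D)-1$. Each takes at least two steps. So the average of $H(\beta,S)$ over the seeds is at least $k/D-2$.
\end{IEEEproof}

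\subsection{The Lower Bound and Its Consequences}

\begin{IEEEproof}[Proof of Theorem \ref{thm:hard}]
Set $t_0=8\lceil c_2/\eta\rceil$ and $c_0=\eta/(16c_2)$. Given $k\ge t\ge t_0$, let $D=\lfloor t/8\rfloor$ and $\delta=1/(8c_2D\omega)$. Then $8D\le t\le16D$ and $D\ge c_2/\eta$.

Given a formula of large size $\ell$, apply Lemma \ref{lem:code}. Unless it certifies unsatisfiability, build the MDP above. A satisfiable formula yields case (Y) by Lemma \ref{lem:yes}. For large $\ell$ we have $u\ge\ell/(2D\omega)$, so (\ref{eq:size}) gives
\[
N^\delta\le2^{\ell/(8D^2\omega)}\le2^{u/(4D)}.
\]
Moreover, $k/D-2\ge8k/t-2\ge6k/t$. An unsatisfiable formula therefore yields case (N) by Lemma \ref{lem:no}.

The construction takes time $2^{c_2\ell/D}\le2^{\eta\ell}$, and $N\to\infty$ with $\ell$. Finally,
\[
N^{c_0t}\le2^{c_0c_2\ell t/D}\le2^{\eta\ell}.
\]
An algorithm as in the theorem would thus decide satisfiability in time $O(2^{\eta\ell})$, contradicting ETH.
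\end{IEEEproof}

\begin{corollary}
\label{cor:fpt}
Assume ETH, and let $f_1$ and $f_2$ be arbitrary functions. For either objective, no deterministic algorithm with running time $f_1(k)N^{O(1)}$, where the exponent is independent of $k$, always returns at most $f_2(k)N^{o(1)}$ states whose value is within a factor $o(k)$ of the optimum for $k$ states. This holds even for communicating MDPs.
\end{corollary}

\begin{IEEEproof}
Suppose that such an algorithm exists. Fix $t\ge t_0$ so that $c_0t$ exceeds both its exponent and the exponent needed to evaluate the objective. Then fix $k\ge t$ so that its ratio is at most $k/t$. For large $N$, its output has at most $N^{\delta(k,t)}$ states. The value of the output is at most $3k/t$ in case (Y) and at least $6k/t$ in case (N). Evaluating the output thus distinguishes the two cases in time $O(N^{c_0t})$, contradicting Theorem \ref{thm:hard}.
\end{IEEEproof}

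Taking the cost ratio equal to one shows that no polynomial-time algorithm satisfies a bound of the form (\ref{eq:old}) with right-hand side $f_2(k)N^{o(1)}$. The reduction is deterministic, so these statements also hold for bounded-error randomized algorithms under the randomized form of ETH.

\section{Conclusion}
\label{sec:conclusion}
We considered the joint selection of $k$ targets and a policy, both for the unit-cost ACPC in communicating MDPs and for the worst-case hitting time in arbitrary MDPs. Each objective can be approximated within $O(\min\{k/t,\sqrt{n/t}\})$ in time $N^{O(t)}$ without exceeding the budget. Under ETH, the tradeoff between the ratio $k/t$ and the exponent $t$ is optimal up to constant factors, and enlarging the budget by any function of $k$ does not improve it.

The lower bound uses instances in which $k$ is much smaller than $n$, so it does not determine whether the $O(\sqrt n)$ ratio is optimal. We also leave open the variants with safety constraints, and the question of which structured classes of MDPs, such as noisy motion on a lattice, admit constant ratios.

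\end{document}
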